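# Contextual Cascading Bandits with Hidden User States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study order-sensitive cascading bandits in which the representation of the browsing history must itself be learned. The user moves among $n$ hidden states according to an unknown $d$-parameter model, may disengage without notice, and reveals only the position of a click. We assume no observability, mixing or identifiability. For fixed $n\ge2$ and $d$, we prove that the minimax regret over $T$ rounds with cascades of length $K$ is

$$\widetilde\Theta\Big(\min\big\{T,\ (\log K)^{d(n-1)/2}\sqrt T\big\}\Big),$$

where only constants and powers of $\log T$ are suppressed. If the number of hidden states is unrestricted, the factor $(\log K)^{d(n-1)/2}$ becomes $K^{d/4}$. The upper bound rests on a stability theorem for time-inhomogeneous Markov chains under complex perturbations. It also shows that, in every fixed-size POMDP with terminal reward, the best bounded-memory controller can be learned with $\sqrt T$ regret and polylogarithmic dependence on the episode length.

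## 1 Introduction

A reader scrolling through a feed is affected by the items she skips. One story makes her curious, a run of similar stories tires her, and at some point she stops paying attention. The platform sees none of this and records only where she clicks. Standard cascading bandits [1, 2, 3] describe this feedback, but take an item's attractiveness to be independent of what precedes it.

Choi, Hwang and Oh [4] recently introduced TopicCB, in which a click probability depends on the ordered history $s$ of earlier topics through a feature vector $\phi(s)$. The leading term of their regret bound is $\widetilde{\mathcal O}(\bar p^{(K-1)/2}d\sqrt T)$, where $\bar p$ bounds the probability of skipping an item. Order sensitivity therefore adds no growth in $K$ to that term.

This conclusion requires $\phi$ to be known, so that every examined position supplies a regression sample with a known covariate. When the history acts through a hidden user state, the covariate is a posterior distribution that depends on the unknown parameter through the entire prefix. Errors can accumulate along the list, and different hidden states can produce identical feedback. This leads to our question: *what does a long cascade cost when the learner must also learn how the history changes the user?*

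We determine this cost up to powers of $\log T$. Our contributions are the following.

- We formulate *LatentCB*, which extends TopicCB with $n$ hidden states and unobserved disengagement.
- We prove regret $\widetilde{\mathcal O}((\log K)^{d(n-1)/2}\sqrt T)$ for an optimistic algorithm, without any condition on the information carried by clicks. The bound adapts to the optimal no-click probability, so the exponential decay of the leading term found in [4] persists.
- We prove a lower bound with exactly the same exponent of $\log K$. With an unrestricted number of states, we show that the rate is $K^{d/4}\sqrt T$.
- We deduce a regret bound polylogarithmic in the episode length for bounded-memory control of arbitrary finite POMDPs, and show that powers of the logarithm are necessary there too.

### 1.1 Related Work

**Cascading bandits.** Minimax rates for history-independent models were studied by Vial et al. [5], and their dependence on $K$ by Choi, Lee and Oh [6]. Fatigue models [7] and TopicCB [4] prescribe the statistic through which history acts. Cascading reinforcement learning [8] has an evolving but observed user state. Our transition model is that of multinomial logistic MDPs [9, 10], except that the state is hidden.

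**Partial observability and horizon dependence.** General POMDPs require exponentially many episodes [11]. Polynomial dependence on the episode length is known under revealing conditions [12] and when the hidden variable stays fixed during an episode [13]. Neither condition is assumed here. Bounds independent of the episode length are known for fully observed MDPs [14, 15]. We know of no earlier regret bound for our setting that is subpolynomial in $K$. Our algorithm is optimistic maximum likelihood [12]. Its analysis uses eluder sequences [16] in a small-loss form; see [17] for related bounds.

**Branching programs.** Brody and Verbin [18] and Steinberger [19] showed that read-once programs of width $w$ and length $K$ detect only inverse-polylogarithmic coin biases. The sharp exponent is $w-2$ [19, 20]. The Fourier bound of Chattopadhyay et al. [21] also controls complex biases, with exponent $w$. Our chains have width $w=n+2$, and the sharp regret rate requires exponent $n-1$ for complex perturbations. We obtain it by adapting the width-reduction idea of [18, 19]. Our lower bound adapts the AND–OR amplifiers of [18, 22].

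## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\mu(x)=1/(1+e^{-x})$. Let $\mathcal B_d(S)$ be the Euclidean ball of radius $S$. For a complex matrix, $\|A\|$ is its largest absolute row sum. Inequalities and absolute values of matrices are entrywise. Throughout, $K,T\ge2$.

**Problem setting.** Each item in a finite set has a topic. As in [4], a cascade $C\in\Pi$ is a list of $K$ items with distinct topics. The user is either in one of $n$ *engaged* states or is *disengaged*.

At round $t$ the learner observes a context. For every topic history $s$, item $a$ and state $h\in[n]$, it specifies:

- a baseline distribution $\nu_t(\cdot\mid s,a,h)$ on the outcomes $[n]\cup\{\mathsf{click},\mathsf{off}\}$, possibly with zero entries;
- a feature $\varphi_t(s,a,h,o)\in\mathbb R^d$ for every outcome $o$;
- a background click rate $b_t(s,a)\in[0,1]$.

Contexts may be chosen adversarially on the basis of past contexts, cascades and feedback.

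The learner selects $C_t$, and the user scans it starting in state $1$. A user in state $h$ who examines item $a$ after history $s$ draws an outcome from

$$P_t(o\mid s,a,h;\theta)\ \propto\ \nu_t(o\mid s,a,h)\exp\big(\varphi_t(s,a,h,o)^\top\theta\big),\tag{1}$$

at the unknown parameter $\theta=\theta_\star$. The outcome $\mathsf{click}$ ends the round. An outcome in $[n]$ is her state at the next position. After $\mathsf{off}$ she remains disengaged and clicks each later item only at its background rate. Rate zero describes silent abandonment.

The learner observes only the first click position $\tau_t$, with $\tau_t=K+1$ if there is no click. Let $q_t(C;\theta)$ be the no-click probability. The regret is

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big\{q_t(C_t;\theta_\star)-\min_{C\in\Pi}q_t(C;\theta_\star)\Big\}.$$

**Assumption 1 (Boundedness).** All features have Euclidean norm at most $1$, and $\theta_\star\in\mathcal B_d(S)$ for a known $S\ge1$.

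**Remark 1.** TopicCB is the case $n=1$, with baseline $(\frac12,\frac12,0)$ on $(1,\mathsf{click},\mathsf{off})$, click feature $x_{t,a}\otimes\phi(s)$ and all other features zero. Here $x_{t,a}$ is the item feature.

**Remark 2.** The choice $\varphi_t=e_h\otimes e_o\otimes x_{t,a}$ gives each state its own unknown preferences and dynamics. The role of $\phi(s)$ is then played by the posterior over states, which is an unknown function of the ordered prefix.

## 3 Main Results

### 3.1 Absorbing-Chain Reformulation

Every event determined by $\tau_t$ can be represented by a Markov chain on the engaged states and two absorbing states $\top,\bot$. We need to control this chain when $\theta$ is complex.

**Definition 1 (Layers).** An *$(m,m')$-layer* is a complex matrix with rows $[m]\cup\{\top,\bot\}$ and columns $[m']\cup\{\top,\bot\}$. Its rows sum to $1$, and rows $\top,\bot$ are the corresponding unit vectors. A layer $A$ is *$\eta$-close* if $|A-P|\le\eta P$ for some nonnegative layer $P$.

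Define

$$L=\big\lceil8(n+2)\log\big(64n(n+2)(K+1)\big)\big\rceil,\qquad \Lambda=16\min\big\{(4L)^{n-1},\sqrt K\big\}.$$

**Proposition 1 (Stability).** Every product of at most $K$ $\Lambda^{-1}$-close $(n,n)$-layers has norm at most $2$.

Applying the bound $\|A\|\le1+\eta$ to each factor would require $\eta=\mathcal O(1/K)$. Proposition 1 allows $\eta$ of order $(\log K)^{1-n}$, however slowly the chain mixes.

**Proposition 2 (Analyticity of the feedback law).** Fix a context, a cascade and $\mathcal A\subseteq[K+1]$, and let $F(\theta)=\mathbb P_\theta(\tau\in\mathcal A)$. For every $v\in\mathbb R^d$, the function $F$ extends holomorphically to a neighborhood of

$$\{v+z:\ z\in\mathbb C^d,\ \|z\|_2\le1/(3\Lambda)\},$$

and $|F|\le2$ on this set. In particular, $F$ is $6\Lambda$-Lipschitz on $\mathbb R^d$.

Both propositions are proved in Appendix A.

### 3.2 Algorithm

**Estimation and confidence set.** Take a $1/(6\Lambda T^2)$-net $\mathcal N\subset\mathcal B_d(S)$ with $|\mathcal N|\le(1+12S\Lambda T^2)^d$, and put $\beta=\log(2T|\mathcal N|)$. With $Y_t=\mathbf 1\{\tau_t=K+1\}$, define

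$$\mathcal L_t(\theta)=-\sum_{i<t}\big[Y_i\log q_i(C_i;\theta)+(1-Y_i)\log(1-q_i(C_i;\theta))\big].$$

The support of (1) does not depend on $\theta$, so these losses are almost surely finite.

**Algorithm 1 (`LatentCB-OMLE`).** In each round $t$:

1. Observe the context and form $\mathcal E_t=\{\theta\in\mathcal N:\mathcal L_t(\theta)\le\min_{\mathcal N}\mathcal L_t+\beta\}$.
2. Choose $(C_t,\theta_t)$ minimizing $q_t(C;\theta)$ over $\Pi\times\mathcal E_t$.
3. Recommend $C_t$ and record $Y_t$.

Step 2 is a finite search. We make no claim of computational efficiency.

### 3.3 Regret Bound

Let $Q_T=\mathbb E\sum_t\min_Cq_t(C;\theta_\star)$, so that $Q_T\le T$.

**Theorem 1 (Regret upper bound).** Under Assumption 1, Algorithm 1 satisfies

$$\mathrm{Regret}_T\le2\sqrt{\Gamma Q_T}+2\Gamma,\qquad \Gamma\le c_d(S\Lambda)^d(\log T)^{d+2}\log(S\Lambda T).$$

Consequently,

$$\mathrm{Regret}_T\le c_d'(\log T)^{(d+3)/2}\min\big\{T,(S\Lambda)^{d/2}\sqrt T\big\}.$$

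The constants $c_d,c_d'$ depend only on $d$.

**Discussion of Theorem 1.** For fixed $n$, we have $\Lambda=\mathcal O((\log K)^{n-1})$. For every $n$, we have $\Lambda\le16\sqrt K$. The numbers of items and topics do not enter. If items are skipped with probability at most $\bar p$ in every reachable state, then $Q_T\le\bar p^KT$, and the leading term carries a factor $\bar p^{K/2}$. Within TopicCB itself, [4] has a much better dependence on $d$. The next theorem shows that an exponent proportional to $d$ is unavoidable once $n\ge2$.

**Theorem 2 (Minimax lower bound).** Fix $d\ge1$ and $n\ge2$. There are $c,K_0>0$, depending only on $n$ and $d$, with the following property. For all $K\ge K_0$, $1\le S\le K$ and $T$, there is a fixed context with $n$ engaged states, satisfying Assumption 1, for which

$$\inf_{\mathsf{Alg}}\ \sup_{\theta_\star\in\mathcal B_d(S)}\mathrm{Regret}_T\ \ge\ c\min\Big\{T,\big(S(\log K)^{n-1}\big)^{d/2}\sqrt T\Big\}.$$

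With $K$ engaged states, the same holds with $\sqrt K$ in place of $(\log K)^{n-1}$ and with constants depending only on $d$.

**Discussion of Theorem 2.** The bounds match in $K$, $S$ and $T$, up to powers of $\log T$. For large $T$, each additional hidden state multiplies the minimax regret by $(\log K)^{d/2}$. The second statement shows that finite user memory is what prevents polynomial growth in $K$.

### 3.4 Regret Analysis

First, we write every layer as a mixture of a deterministic layer, a deterministic layer that empties one state, and a perturbed layer. The second component has weight comparable to the third. In a random product, one state is therefore emptied after every $\mathcal O(\log K)$ perturbed steps. Grouping these steps removes a state and multiplies the perturbation by $\mathcal O(\log K)$. After $n-1$ repetitions one engaged state remains, and that case has no dependence on $K$.

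Second, analyticity lets us approximate every reward function by piecewise polynomials in $\theta$ of degree $\mathcal O(\log T)$. The pieces form one grid of $\mathcal O((S\Lambda)^d)$ cubes, common to all contexts and cascades. This limits how often an optimistic model can fit the past and still mispredict the present. The argument never needs to identify $\theta_\star$.

Third, we use $n$ states to test whether $\theta_\star$ lies within distance about $(\log K)^{1-n}$ of a chosen point. The test embeds one bandit arm in each grid cell and gives the lower bound.

## 4 Consequences for Partially Observable MDPs

Consider a POMDP with $X$ states, $A$ actions, $O$ observations, and a fixed initial state and observation. Its time-homogeneous kernel $P(x',o'\mid x,a)$ is unknown and arbitrary. After $H\ge2$ steps, the learner receives a known function $r(o_H)\in\{0,1\}$ of the last observation.

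An *$m$-state controller* is a sequence of maps $\pi_1,\dots,\pi_H$. Each sends the current memory in $[m]$ and the current observation to an action and a new memory. Already for $m=1$, this class contains all $A^H$ action sequences and all deterministic time-varying reactive policies.

**Theorem 3 (Bounded-memory control).**

(a) Fix $X,A,O,m$, and put $n=XOm$ and $d=X^2AO$. Some algorithm has regret $\mathcal O\big(\sqrt T(\log HT)^{(dn+d+3)/2}\big)$ over $T$ episodes against the best $m$-state controller, uniformly over all such POMDPs.

(b) For $X=3j+2$, $A=O=2$ and all sufficiently large $H$, every learner has worst-case regret at least $c_j\min\{T,(\log H)^{j/2}\sqrt T\}$ against the best action sequence, where $c_j>0$.

If no informative observation arrives before the end, an action sequence is optimal, so part (a) competes with all policies. Part (b) shows that polylogarithmic growth also occurs without history-dependent features.

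## 5 Conclusion

Learning how a list changes a user with $n$ hidden states costs a factor $(\log K)^{d(n-1)/2}$ in minimax regret, and this exponent is exact. Efficient algorithms remain open. The exact exponent is also open for two subclasses: contexts that depend only on the current item, and models with $n$ hidden states but no separate disengaged state. For the latter, when $n\ge3$, our theorems place it between $d(n-2)/2$ and $d(n-1)/2$.

## A Stability and Analyticity

Two facts follow directly from Definition 1. An $\eta$-close layer has norm at most $1+\eta$. The product of an $\eta$-close layer and an $\eta'$-close layer is $((1+\eta)(1+\eta')-1)$-close.

**Lemma A.1 (Splitting a layer).** Every $\eta$-close $(m,m)$-layer is a convex combination $A=aF+bG+cR$ of layers such that:

- $F$ and $G$ have entries in $\{0,1\}$, and some column of $G$ indexed by $[m]$ is zero;
- $R$ is $2\eta$-close;
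- $b\ge(b+c)/(4(m+2))$.

*Proof.* Write $A=P+E$, where $P$ is a nonnegative layer and $|E|\le\eta P$. The rows of $E$ sum to zero. For $i\in[m]$, let $f(i)$ index a largest entry of row $i$ of $P$, so that $P(i,f(i))\ge1/(m+2)$. Let $F$ be the deterministic layer given by $f$. Put

$$\epsilon=\max_{i\in[m]}\{1-P(i,f(i))\},$$

and let $i_0$ attain the maximum. If $\epsilon=0$, then $A=F$ and we take $a=1$. Assume now that $\epsilon>0$.

If $f$ is not a permutation of $[m]$, take $G=F$. Otherwise obtain $G$ from $F$ by redirecting row $i_0$ to the largest other entry of that row of $P$. This entry is at least $\epsilon/(m+1)$, and column $f(i_0)$ becomes zero. Set

$$a=\max\{0,1-2\epsilon\},\qquad b=\frac{\epsilon}{2(m+2)},\qquad c=1-a-b>0.$$

Then $b+c\le2\epsilon=4(m+2)b$. Also, $bG\le P/2$ on the rows in $[m]$.

Let $N=P-aF-bG$, and fix $i\in[m]$. If $j\ne f(i)$ or $a=0$, then $N(i,j)\ge P(i,j)/2$. In the remaining case,

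$$N(i,f(i))\ge(1-\epsilon)-(1-2\epsilon)-b\ge\epsilon/2,$$

whereas the zero row sum gives $|E(i,f(i))|\le\eta\epsilon$. On the absorbing rows, $E=0$ and $N$ is $c$ times the unit vector. Thus $N\ge0$ and $|E|\le2\eta N$ everywhere. The layer $R=(N+E)/c$ is $2\eta$-close, with reference layer $N/c$. ∎

### A.1 Proof of Proposition 1

**The case $\Lambda=16\sqrt K$.** Every complex $z$ satisfies $|1+z|\le1+\operatorname{Re}z+|z|^2/2$. Since the rows of $A-P$ sum to zero, an $\eta$-close layer has norm at most $1+\eta^2/2$. The product therefore has norm at most $e^{K/(2\Lambda^2)}\le2$.

**The case $\Lambda=16(4L)^{n-1}$.** Put $\alpha=1/(8(n+2))$ and $\eta_m=\frac1{16}(4L)^{1-m}$. Let $M_m\ge1$ be the supremum of the norms of products of at most $K$ $\eta_m$-close $(m,m)$-layers. We prove by induction that $M_m\le2$ for $m\le n$.

For $m=1$, let $p_k$ be the absorption probability of the $k$th reference layer, and put $p_k'=(1-\eta_1)p_k$. Closeness and the row-sum condition give

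$$|A_k(1,1)|\le1-p_k',\qquad |A_k(1,\top)|+|A_k(1,\bot)|\le\tfrac{17}{15}p_k'.$$

The first row of the product thus has absolute sum at most

$$\prod_k(1-p_k')+\tfrac{17}{15}\sum_kp_k'\prod_{i<k}(1-p_i')\le\tfrac{17}{15}.$$

Hence $M_1\le17/15$.

Now let $m\ge2$ and suppose $M_{m-1}\le2$. Split every factor by Lemma A.1, and independently replace it by its $F$, $G$ or $R$ component with the corresponding probabilities. The original product is the expectation of the resulting random product. Write that product as

$$B_0G^{(1)}B_1\cdots G^{(r)}B_r,$$

where the $G^{(j)}$ are the selected $G$ components. Let $\ell_j$ count the $R$ components in the possibly empty block $B_j$.

Because it has a zero column, each $G^{(j)}$ factors as $U_jV_j$. Here $U_j$ is a deterministic $(m,m-1)$-layer and $V_j$ is a deterministic $(m-1,m)$-layer. Regroup the product as

$$(B_0U_1)(V_1B_1U_2)\cdots(V_{r-1}B_{r-1}U_r)(V_rB_r).$$

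If $r=0$, the only factor is $B_0$. Factor $j$ is $((1+2\eta_m)^{\ell_j}-1)$-close. Call it *short* if $\ell_j\le L$, and *long* otherwise. A short factor is $\eta_{m-1}$-close, because

$$(1+2\eta_m)^L-1\le e^{\eta_{m-1}/2}-1\le\eta_{m-1}.$$

The interior factors are $(m-1,m-1)$-layers. Each maximal run of short interior factors therefore has norm at most $M_{m-1}$. The number of such runs is at most one plus the number of long factors. Accounting also for the two end factors, the random product has norm at most

$$(1+\eta_{m-1})^2M_{m-1}\prod_{j=0}^KZ_j,\tag{2}$$

where $Z_j=2(1+2\eta_m)^{\ell_j}$ if factor $j$ exists and is long, and $Z_j=1$ otherwise.

Condition on all choices made before block $j$ begins. Condition further on which later choices are $F$. The remaining choices are independent, and each is $R$ with probability at most $1-2\alpha$. It follows that

$$\mathbb P(\ell_j\ge\ell\mid\text{earlier choices})\le(1-2\alpha)^\ell.$$

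Since $2\eta_m\le\alpha$, the definition of $L$ gives

$$\mathbb E[Z_j\mid\text{earlier choices}]\le1+2\sum_{\ell>L}(1-\alpha)^\ell\le1+\frac{2e^{-\alpha L}}\alpha\le1+\frac1{4n(K+1)}.$$

Taking successive conditional expectations in (2), and using convexity of the norm, yields

$$M_m\le M_{m-1}\exp\big(2\eta_{m-1}+1/(4n)\big).$$

Finally, $\sum_i\eta_i\le1/8$, so $M_m\le\frac{17}{15}e^{1/2}<2$. This closes the induction. ∎

### A.2 Proof of Proposition 2

Write $P_k(o\mid h;\theta)$ for (1) at position $k$. Let $w_k$ be the probability that a user who disengages at position $k$ has $\tau\in\mathcal A$. It does not depend on $\theta$. Define $(n,n)$-layers by

$$\begin{aligned}
A_k(h,h')&=P_k(h'\mid h;\theta),\\
A_k(h,\top)&=\mathbf 1\{k\in\mathcal A\}P_k(\mathsf{click}\mid h;\theta)+w_kP_k(\mathsf{off}\mid h;\theta),\\
A_k(h,\bot)&=\mathbf 1\{k\notin\mathcal A\}P_k(\mathsf{click}\mid h;\theta)+(1-w_k)P_k(\mathsf{off}\mid h;\theta).
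\end{aligned}$$

Then $F(\theta)$ is the first coordinate of $A_1\cdots A_Kg$, where $g(\top)=1$, $g(\bot)=0$, and $g(h)=\mathbf 1\{K+1\in\mathcal A\}$ for $h\in[n]$.

Let $\|z\|_2\le\rho:=1/(3\Lambda)\le1/48$. Passing from $v$ to $v+z$ multiplies the probability of outcome $o$ by $\zeta_o/\bar\zeta$. Here $\zeta_o=e^{\varphi_o^\top z}$, and $\bar\zeta$ is a convex combination of the $\zeta_o$. Hence $|\bar\zeta|\ge2-e^\rho>0$, and

$$|\zeta_o/\bar\zeta-1|\le\frac{2(e^\rho-1)}{2-e^\rho}\le3\rho=\Lambda^{-1}.$$

Each $A_k(v+z)$ is therefore holomorphic in $z$ and $\Lambda^{-1}$-close, with reference layer $A_k(v)$. Proposition 1 gives $|F|\le2$. Cauchy's estimate bounds every unit directional derivative at a real point by $2/\rho=6\Lambda$. ∎

## B Concentration Bounds

Fix a point $\theta^\circ\in\mathcal N$ nearest to $\theta_\star$.

**Lemma B.1.** With probability at least $1-2/T$, for every $t\le T$ we have $\theta^\circ\in\mathcal E_t$ and

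$$H_t(\theta):=\sum_{i<t}\Big(\sqrt{q_i(C_i;\theta)}-\sqrt{q_i(C_i;\theta^\circ)}\Big)^2\le3\beta\qquad\text{for all }\theta\in\mathcal E_t.$$

*Proof.* First generate the feedback from $\theta^\circ$, keeping the rules of the learner and the adversary unchanged. Put $W_t(\theta)=\mathcal L_t(\theta^\circ)-\mathcal L_t(\theta)$. Both $e^{W_t(\theta)}$ and $e^{(W_t(\theta)+H_t(\theta))/2}$ are nonnegative supermartingales starting at $1$. For the second, use

$$\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le1-\tfrac12(\sqrt q-\sqrt{q'})^2.$$

By Ville's inequality and a union bound, with probability at least $1-2|\mathcal N|e^{-\beta}=1-1/T$,

$$W_t(\theta)\le\beta\quad\text{and}\quad W_t(\theta)+H_t(\theta)\le2\beta\qquad\text{for all }t\text{ and }\theta\in\mathcal N.$$

The first inequality gives $\theta^\circ\in\mathcal E_t$. The second gives the claimed bound, since $W_t\ge-\beta$ on $\mathcal E_t$.

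By Proposition 2, the one-round feedback laws under $\theta^\circ$ and $\theta_\star$ differ by at most $T^{-2}$ in total variation. Coupling round by round, the laws of the complete histories differ by at most $1/T$. ∎

## C Regret Upper Bound

### C.1 Lemmas used in the regret analysis

Write $x$ for a context–cascade pair and $q(x;\theta)$ for its no-click probability. Set

$$J=\lceil\log_2(8T^{3/2})\rceil,\qquad M=\lceil6S\Lambda\sqrt d\rceil^d,\qquad D=M\binom{J+d}d,$$

$$E_T=17D\log(1+16T^3),\qquad\Gamma=152\,\beta E_T\log_2(2T).$$

This $\Gamma$ satisfies the bound stated in Theorem 1.

**Lemma C.1 (A common linear approximation).** There are maps $a(x),w(\theta)\in\mathbb R^D$ such that, for all $x$ and all $\theta\in\mathcal B_d(S)$,

$$|q(x;\theta)-a(x)^\top w(\theta)|\le\frac1{4T^{3/2}},\qquad\|a(x)\|_2^2\le4M,\qquad\|w(\theta)\|_2^2\le D/M.$$

*Proof.* Cover $[-S,S]^d$ by $M$ cubes of side $R=1/(3\Lambda\sqrt d)$, and assign each $\theta$ to one cube containing it. Consider a cube with center $v$. By Proposition 2, the function $u\mapsto q(x;v+Ru)$ is holomorphic and bounded by $2$ on the closed unit polydisc. Its Taylor coefficients are real. By Parseval's identity, their squares sum to at most $4$.

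Points of the cube have $\|u\|_\infty\le1/2$. Apply Cauchy's estimate to $\zeta\mapsto q(x;v+2\zeta Ru)$ on the unit disc, and evaluate at $\zeta=1/2$. The terms of total degree above $J$ contribute at most $2\cdot2^{-J}\le1/(4T^{3/2})$.

Let $a(x)$ list the coefficients of degree at most $J$ for all cubes. Let $w(\theta)$ list the corresponding monomials in $u$ for the cube of $\theta$, with zeros elsewhere. ∎

**Lemma C.2 (Eluder sequences).** Let $\epsilon\ge1/T$ and $m\le T$. For $i\in[m]$, let $g_i=q(\cdot\,;\vartheta_i)-q(\cdot\,;\theta^\circ)$ with $\vartheta_i\in\mathcal B_d(S)$. Suppose that

$$|g_i(x_i)|>\epsilon\quad\text{and}\quad\sum_{l<i}g_i(x_l)^2\le\epsilon^2\qquad\text{for all }i\in[m].$$

Then $m\le E_T$.

*Proof.* Put $a_i=a(x_i)$ and $w_i=w(\vartheta_i)-w(\theta^\circ)$, and define

$$V_i=\frac{\epsilon^2M}{4D}I+\sum_{l<i}a_la_l^\top.$$

The linear function $a(\cdot)^\top w_i$ approximates $g_i$ within $\epsilon/(2\sqrt T)$. Hence

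$$|a_i^\top w_i|\ge\epsilon/2,\qquad w_i^\top V_iw_i\le\epsilon^2+(3\epsilon/2)^2\le4\epsilon^2.$$

Cauchy–Schwarz gives $a_i^\top V_i^{-1}a_i\ge1/16$. The matrix determinant lemma and the AM–GM inequality then give

$$(17/16)^m\le\frac{\det V_{m+1}}{\det V_1}\le(1+16m/\epsilon^2)^D\le(1+16T^3)^D.$$

The claim follows from $\log(17/16)\ge1/17$. ∎

### C.2 Proof of Theorem 1

Work on the event of Lemma B.1. Let $x_t$ be the pair played in round $t$, and put

$$u_t=q(x_t;\theta^\circ),\qquad g_t=q(\cdot\,;\theta_t)-q(\cdot\,;\theta^\circ),\qquad\Delta_t=-g_t(x_t).$$

Optimism gives $0\le u_t-\min_Cq_t(C;\theta^\circ)\le\Delta_t\le u_t$.

**Counting large errors.** For an integer $0\le j\le\log_2T$, let $\bar u=2^{-j}$ and $\mathcal T_j=\{t:\bar u/2<u_t\le\bar u\}$. Fix $\epsilon\in[1/T,\bar u]$. For $0\le u\le\bar u$ and $y\ge0$,

$$\min\{(y-u)^2,\epsilon^2\}\le6\bar u(\sqrt y-\sqrt u)^2.$$

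For $y\le u+\epsilon$, this follows from $(\sqrt y+\sqrt u)^2\le6\bar u$. For larger $y$, it follows by monotonicity. Lemma B.1 therefore yields

$$\sum_{i<t,\ i\in\mathcal T_j}\min\{g_t(x_i)^2,\epsilon^2\}\le18\beta\bar u.\tag{3}$$

Take $\lfloor18\beta\bar u/\epsilon^2\rfloor+1$ empty bins, and process the rounds $t\in\mathcal T_j$ with $\Delta_t>\epsilon$ in order. When round $t$ is processed, some bin contributes less than $\epsilon^2$ to (3). Place $t$ in that bin. None of that bin's terms is truncated by the minimum, so every bin satisfies the hypotheses of Lemma C.2. Since $\beta\bar u/\epsilon^2\ge1$, we obtain

$$\#\{t\in\mathcal T_j:\Delta_t>\epsilon\}\le19\beta E_T\bar u/\epsilon^2.$$

**Summing the errors.** This count is also at most $|\mathcal T_j|$. Integrating over $\epsilon$ gives

$$\sum_{t\in\mathcal T_j}\Delta_t\le\frac{|\mathcal T_j|}T+2\sqrt{19\beta E_T\bar u|\mathcal T_j|}\le\frac{|\mathcal T_j|}T+\sqrt{152\beta E_T\sum_{t\in\mathcal T_j}u_t}.$$

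Rounds outside all $\mathcal T_j$ have $\Delta_t\le1/T$. Cauchy–Schwarz over $j$ gives $\sum_t\Delta_t\le1+\sqrt{\Gamma\sum_tu_t}$.

Let $Q^\circ=\sum_t\min_Cq_t(C;\theta^\circ)$ and $R^\circ=\sum_tu_t-Q^\circ$. We have shown that $R^\circ\le1+\sqrt{\Gamma(Q^\circ+R^\circ)}$. Therefore

$$R^\circ\le2+\Gamma+2\sqrt{\Gamma Q^\circ}.$$

**Returning to the true parameter.** Replacing $\theta^\circ$ by $\theta_\star$ changes $R^\circ$ by at most $2/T$ and $Q^\circ$ by at most $1/T$. The failure event of Lemma B.1 contributes at most $2$ to the expected regret. By Jensen's inequality and $\Gamma\ge152$,

$$\mathrm{Regret}_T\le5+\Gamma+2\sqrt{\Gamma(Q_T+1)}\le2\sqrt{\Gamma Q_T}+2\Gamma.$$

The regret is also at most $T$, and hence at most $4\sqrt{\Gamma T}$. If $T\le(S\Lambda)^d$, the second assertion of the theorem follows from the bound $T$. Otherwise $\log(S\Lambda T)\le2\log T$, and it follows from the bound $4\sqrt{\Gamma T}$. ∎

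## D Minimax Lower Bound

### D.1 Lemmas used in the construction

The first lemma is a version of the averaging argument in [23].

**Lemma D.1 (Testing).** Let $\mathcal V$ be a set of $N$ parameters. Suppose $B(x,v)\in[0,1]$ satisfies

$$\max_xB(x,v)\ge b_0\ \text{ for all }v,\qquad\sum_vB(x,v)\le B_0\ \text{ for all }x,\qquad N\ge4B_0/b_0.$$

Put $\Delta=\min\{1/4,\ b_0\sqrt{N/(32B_0T)}\}$. Suppose that action $x$ under parameter $v$ reveals only a Bernoulli reward of mean $\frac12+\Delta B(x,v)$. Then every learner has regret at least $b_0\Delta T/2$ for some $v$.

A *program* is a sequence of transitions of the form (1) that give zero probability to clicks.

**Lemma D.2 (A narrow filter).** Let $\ell=\lfloor(K-2)/d\rfloor$. Consider either

- (a) a fixed number $n\ge2$ of engaged states, with $\lambda=(\log K/(4n))^{n-1}$; or
- (b) $K$ engaged states, with $\lambda=\sqrt{\ell-1}/5$.

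For all sufficiently large $K$, there is a function $\chi:\mathbb R\to[0,1]$ with

$$\chi(0)\ge e^{-4},\qquad\sum_{k\in\mathbb Z,\ |k|\le K^2}\chi(k/\lambda)\le4,$$

and the following property. For every $j\in[d]$ and $u\in\mathbb R$, some program of length at most $\ell$, started in state $1$, ends in state $1$ with probability $\chi(\theta_j-u)$ and otherwise ends disengaged.

### D.2 Proof of Theorem 2

Let $\mathcal V=(\lambda^{-1}\mathbb Z\cap[0,S/\sqrt d])^d\subset\mathcal B_d(S)$. Its size satisfies $N\ge(S\lambda/\sqrt d)^d$. Take $\max\{K,N\}$ topics with one item each, and fix a surjection from the topics onto $\mathcal V$. The first topic of a cascade thus selects a point $u\in\mathcal V$. The topic history determines both $u$ and the current position, so later transitions may depend on both.

- Position $1$ leaves the user in state $1$.
- Positions $2,\dots,K-1$ run the programs of Lemma D.2 for $(j,u_j)$, $j=1,\dots,d$, followed by idle steps. Background rates are zero.
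- At position $K$, an engaged user clicks with probability $\frac12+\Delta$. The background rate is $\frac12$.

Clicks occur only at position $K$. Under $\theta_\star=v$, the feedback is therefore one Bernoulli reward with mean $\frac12+\Delta B(u,v)$, where

$$B(u,v)=\prod_{j=1}^d\chi(v_j-u_j).$$

For large $K$ we have $S\lambda\le K^2$, so we may take $b_0=e^{-4d}$ and $B_0=4^d$. Also $N\ge4B_0/b_0$ for large $K$. Choosing $\Delta$ as in Lemma D.1 gives regret at least a $d$-dependent constant times $\min\{T,\sqrt{NT}\}$. Substituting the two values of $\lambda$ proves both statements. ∎

### D.3 Proofs of the lemmas

*Proof of Lemma D.1.* Let $\mathbb P_0$ be the law of the history when all means equal $1/2$. Put $Z_v=\sum_tB(x_t,v)\in[0,T]$. For $0\le\delta\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+\delta)\big)\le4\delta^2.$$

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\Delta^2\mathbb E_0Z_v$. By Pinsker's and Jensen's inequalities,

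$$\frac1N\sum_v\mathbb E_vZ_v\le\frac{TB_0}N+T\Delta\sqrt{\frac{2TB_0}N}\le\frac{b_0T}2.$$

The regret under $v$ is at least $\Delta(b_0T-\mathbb E_vZ_v)$. Averaging over $v$ finishes the proof. ∎

*Proof of Lemma D.2(a).* Put $\gamma=\log K/(2n)$, and take $K$ large enough that $\gamma\ge4$. Fix a sign $\sigma$ and let $x=\sigma(\theta_j-u)$.

A *coin step* keeps state $1$ with probability $\mu(x)$ and otherwise sends it to state $2$. All other states stay fixed. This has the form (1), with features $\sigma e_j,0$ and baseline weights proportional to $e^{-\sigma u},1$.

Identify state $n+1$ with disengagement. Let $\mathsf W_1$ consist of $r_1$ coin steps. For $2\le i\le n$, let $\mathsf W_i$ repeat the following $r_i$ times: run $\mathsf W_{i-1}$, then apply the deterministic step that sends $1\mapsto i+1$ and $i\mapsto1$ and fixes all other states.

By induction, $\mathsf W_i$ fixes every state above $i$. Started in state $1$, it ends in state $1$ with probability $e^{-y_i(x)}$ and otherwise in state $i+1$, where

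$$y_1(x)=r_1\log(1+e^{-x}),\qquad y_i=r_i\psi(y_{i-1}),\qquad\psi(y)=-\log(1-e^{-y}).$$

Choose each $r_i$ to be the least integer for which $y_i(0)\ge\gamma$ if $i<n$, and for which $y_n(0)\ge1$ if $i=n$. Since $\log2\le1$ and $\psi(\gamma)\le1$,

$$y_i(0)\in[\gamma,\gamma+1]\quad(i<n),\qquad y_n(0)\in[1,2].$$

Since $\psi(y)\ge e^{-y}$, every $r_i$ is at most $4\gamma e^\gamma$. The length of $\mathsf W_n$ is therefore at most $\prod_i2r_i\le(8\gamma)^n\sqrt K$, which is at most $\ell/2$ for large $K$.

Let $\delta_i=|y_i(x)-y_i(0)|$. The function $y_1$ is monotone, and $|y_1'|\ge\gamma\mu(-1/2)/\log2\ge\gamma/2$ on $[-\frac12,\frac12]$. Hence $\delta_1\ge\min\{\gamma|x|/2,\gamma/4\}$.

The series $\psi(y)=\sum_{k\ge1}e^{-ky}/k$ shows that $(\log\psi)'\le-1$. Consequently,

$$|\log y_i(x)-\log y_i(0)|\ge\delta_{i-1}\qquad(2\le i\le n).\tag{4}$$

For $2\le i<n$, this implies

$$\delta_i\ge\gamma(1-e^{-\delta_{i-1}})\ge\tfrac\gamma2\min\{\delta_{i-1},1\}.$$

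As $\lambda=(\gamma/2)^{n-1}$, induction gives $\delta_{n-1}\ge\min\{\lambda|x|,\gamma/4\}$. The function $y_n$ is monotone, so (4) yields

$$\max\{y_n(x),y_n(-x)\}\ge\exp\big(\min\{\lambda|x|,\gamma/4\}\big).$$

Run $\mathsf W_n$ once with each sign. The resulting program has $\chi(x)=\exp(-y_n(x)-y_n(-x))$. Thus $\chi(0)\ge e^{-4}$, and for large $K$,

$$\sum_{|k|\le K^2}\chi(k/\lambda)\le\sum_{k\in\mathbb Z}\exp(-e^{|k|})+3K^2\exp(-K^{1/(8n)})\le4.\qquad∎$$

*Proof of Lemma D.2(b).* Let $r=\ell-1$ and $x=\theta_j-u$. Use the states to count the successes in $r$ independent trials of probability $\mu(x)$. In one further step, return to state $1$ if the count is within $\sqrt r$ of $r/2$, and disengage otherwise. Chebyshev's inequality gives $\chi(0)\ge3/4$.

We have $|\mu(x)-\frac12|\ge\min\{|x|,1\}/5$. At $x=k/\lambda$, the mean count therefore differs from $r/2$ by at least $\sqrt r\min\{|k|,\lambda\}$. For $k\ne0$ and $\lambda\ge1$, Hoeffding's inequality gives

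$$\chi(k/\lambda)\le\exp\big(-2(\min\{|k|,\lambda\}-1)^2\big).$$

The required sum is at most $1+2\sum_{k\ge0}e^{-2k^2}+3K^2e^{-2(\lambda-1)^2}$, which is at most $4$ for large $K$. ∎

## E Proof of Theorem 3

**Part (a).** Appendices A–C use only that each decision specifies a known sequence of $K$ transitions of the form (1). We put controllers in this form.

Replace $P$ by $\widetilde P=(1-\xi)P+\xi/(XO)$, where $\xi=1/(HT^2)$. This changes the law of an episode by at most $T^{-2}$ in total variation, and the law of the whole run by at most $1/T$. The expected regret changes by at most $2$. The vector $\theta_\star=\log\widetilde P\in\mathbb R^d$ has norm at most $S=\sqrt d\log(XOHT^2)$.

Use the triples (state, observation, memory) as engaged states. Suppose $\pi_k(i,o)=(a,i')$. From $(x,o,i)$, take the baseline to be uniform on the triples $(x',o',i')$. Give each such triple the coordinate vector indexed by $(x,a,x',o')$ as its feature. Then (1) reproduces $\widetilde P$. Add a final step that clicks exactly when $r(o)=1$.

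Theorem 1 applies with $K=H+1$. Since $S\Lambda=\mathcal O((\log HT)^n)$, it gives the stated bound.

**Part (b).** Take states $(i,l)\in[j]\times\{0,1,2\}$ and two absorbing states, *win* and *lose*. Start at $(1,0)$. The observation is $1$ in *win* and $0$ elsewhere, and $r(o)=o$. For an unknown vector $v$, the two actions behave as follows.

- *Wait* moves $(i,l)$ to $(i,l+1)$ with probability $v_i$ when $l<2$. Otherwise the state is unchanged.
- *Next*, for $i<j$, sends $(i,1)$ to $(i+1,0)$ and sends $(i,0)$ and $(i,2)$ to $(i+1,2)$. From $(j,l)$ it leads to *win* with probability $\frac12+\Delta\mathbf 1\{l=1\}$, and otherwise to *lose*.

An episode with fewer than $j$ uses of *next* gives no reward and no information. Granting it a fair-coin reward can only help the learner, so we assign it $B=0$.

In every other episode, all observations are $0$ before the $j$th use of *next*. A policy thus amounts to a choice of waiting times $x=(N_1,\dots,N_j)$. It observes one Bernoulli reward of mean $\frac12+\Delta B(x,v)$, where

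$$B(x,v)=\prod_{i=1}^jN_iv_i(1-v_i)^{N_i-1}.$$

Let each $v_i$ range over $\{2^{-1},\dots,2^{-G}\}$, with $G=\lfloor\log_2(H/j-1)\rfloor$. The choice $N_i=1/v_i$ fits within $H$ steps and gives $B\ge e^{-j}$.

The $i$th factor vanishes if $N_i=0$. Otherwise it is at most $2\min\{N_iv_i,1/(N_iv_i)\}$, so its sum over the dyadic values of $v_i$ is at most $8$. For large $H$, Lemma D.1 applies with $N=G^j$, $b_0=e^{-j}$ and $B_0=8^j$, and gives the claim. ∎
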